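# Inverse Reinforcement Learning When the Model Is Wrong for Most Demonstrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) recovers preferences by inverting a behavioural model, and no such model fits everyone who contributes data. We show that efficient IRL remains possible when the model fails arbitrarily for most demonstrators. Suppose that a fixed fraction $w$ of them share a policy, that the rest are unrestricted, and that each supplies $m$ trajectories. We give a polynomial-time algorithm that recovers this policy, and from it the shaped reward, with total squared error $O(\log(2/w)/m)$ along a trajectory. If the data are within squared Hellinger distance $\varepsilon$ of a mixture of $k$ Markov models, the same method learns their distribution with error $2\varepsilon-\varepsilon^2+\eta$, in polynomial time for fixed $k$ and $\eta$. Both bounds are independent of the horizon and the size of the environment, and both have matching lower bounds. We make no mixing, coverage or separation assumptions.

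## 1 Introduction

Inverse reinforcement learning asks what an agent wants, given a record of what it did. Any answer rests on a behavioural model, which says how a reward function gives rise to a policy. When the agents are people, the model is misspecified, and we need to know how far its conclusions can be trusted.

Skalse and Abate (2023) characterised the misspecification that the standard models tolerate. Their learner observes one stationary policy exactly, and that policy must be one which the model could have produced. Real data differ from this in three ways. They are finite, they come from people with different rewards and different biases, and some of these people follow no Markov policy at all.

These departures are serious. Maximum likelihood can multiply a small error in the model by the horizon, and the general estimators which avoid this are computationally impractical (Rohatgi et al. 2025). If the model holds only for a minority, a fit to the pooled data need not describe anyone.

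In this paper, we determine what these departures cost in finite environments, and we attain that cost in polynomial time. Our first result concerns preferences. If any fixed fraction of the population follows a common policy, then a constant number of trajectories per person is enough to recover its shaped reward on the states it visits, whatever everyone else does. Our second result concerns the whole population, which we learn almost as well as the best mixture of $k$ policies describes it. The approximation factor is $2$, and it cannot be improved with polynomially many samples.

### 1.1 Related Work

Skalse and Abate (2024) and Hong, Bhatia and Dragan (2023) quantify the reward error caused by a wrong behavioural model. Armstrong and Mindermann (2018) show that some assumption linking rewards to behaviour is unavoidable. We need such an assumption only for the group whose reward is sought.

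The closest work on imitation is by Rohatgi et al. (2025). They obtain a constant Hellinger approximation factor with the $\rho$-estimator (Baraud and Birgé 2018), prove an $\Omega(H)$ barrier for next-token objectives over general policy classes, and give a computational lower bound for autoregressive linear models. We avoid these barriers by using the Markov property and a history-dependent predictor.

Efficient robust estimators are known for product distributions (Diakonikolas et al. 2016), and for Bayesian networks under balance and minimum-probability conditions (Cheng et al. 2018). These results need most of the data to be sound. Charikar, Steinhardt and Valiant (2017) study corrupted majorities, and Qiao and Valiant (2018) study untrusted batches. Without corruption, one can learn mixtures of product distributions (Feldman, O'Donnell and Servedio 2008) and of separated, mixing Markov chains (Kausik, Tan and Tewari 2023). Mixtures in IRL are studied by Babeş-Vroman et al. (2011) and Zhu, Fang and Zheng (2026). We know of no earlier efficient, horizon-independent guarantee for misspecified mixtures of general Markov chains, or for a general chain hidden in a corrupted majority.

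Our proofs borrow several ideas. Forecasts are fitted by multicalibration (Hébert-Johnson et al. 2018). Our note-taking rule is related to correlation rounding (Raghavendra and Tan 2012), and to an exponential-time estimator of Kane et al. (2023) that takes medians over groups of histories. We also use equilibrium charges of Markov chains (see Benjamini, Pemantle and Peres 1995), one-sided polynomial approximation (see Gollakota, Klivans and Kothari 2023), and the local-ratio method (Bar-Yehuda and Even 1985).

### 1.2 Preliminaries

Let $(\mathcal S,\mathcal A,\tau,\mu_0,R,\gamma)$ be a finite MDP with $\gamma<1$. A *trajectory* is a sequence $\xi=(s_1,a_1,\dots,s_H,a_H)$, and $P_\pi$ is its law under a stationary policy $\pi$. More generally, a *Markov law* is a trajectory law generated by any initial distribution, policy and transition function, where the last two may depend on time. We write $\Pi^+$ for the stationary policies with full support, $\mathrm{TV}$ for total variation distance, and
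$$h^2(P,P')=1-\sum_\xi\sqrt{P(\xi)P'(\xi)}$$
for squared Hellinger distance. Running times count arithmetic operations, including square roots.

We consider two kinds of behavioural model.

1. *Maximal causal entropy* (Ziebart 2010). For a weight $\alpha>0$ and the soft value function $V$, we have $\alpha\log\pi(a\mid s)=\mathbb E[R(s,a,S')+\gamma V(S')]-V(s)$.
2. *Argmax-preserving models.* Here $\pi\in\Pi^+$, and its most likely actions are exactly the optimal ones. This is the class $F^{\mathcal M}$ of Skalse and Abate (2023), and it includes Boltzmann rationality.

## 2 Theoretical Framework

This section describes our model of the data and the two tools behind our results.

### 2.1 Definitions and Framework

1. A *record* consists of $m$ trajectories from one demonstrator. A *population* is an arbitrary distribution $Q$ over records, from which the learner draws independent samples.
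2. A policy $\pi$ is *$(w,\varepsilon)$-represented* in $Q$ if $Q=wQ_1+(1-w)Q_2$, where $\mathrm{TV}(Q_1,P_\pi^{\otimes m})\le\varepsilon$ and $Q_2$ is arbitrary.
3. The *error* of an estimate $\hat\pi$ is
$$\mathrm{err}(\pi,\hat\pi)=\mathbb E_{\xi\sim P_\pi}\min\Big\{1,\sum_{t=1}^H h^2\big(\pi(s_t),\hat\pi(s_t)\big)\Big\}.$$
4. A *forecaster* uses the history and independent random coins $\omega$ to assign positive probabilities to the next state or action. For each $\omega$ it defines a law $\hat P_\omega$.
5. A forecaster is *$(K,\eta)$-universal* for $Q$ if, for every Markov law $P$, there is a set $\Gamma$ of pairs $(\xi,\omega)$ such that
$$\Pr_Q\big[\Gamma^c,\ P(\xi)\ge Q(\xi)/K\big]\le\eta,\qquad \mathbb E_Q\big[\mathbf 1_\Gamma\,P(\xi)/\hat P_\omega(\xi)\big]\le1+\eta .$$

We regard a record as one trajectory of length $mH$ with resets, so $P_\pi^{\otimes m}$ is a Markov law. The error is a sum over time steps, rather than an average. It is therefore small only if $\hat\pi$ is accurate along almost every entire trajectory.

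Universality says that no Markov law predicts better than the forecaster on the part of the data which that law could plausibly explain. The second inequality resembles the optimality condition for maximum likelihood over a convex class (Li 1999). That method cannot be used directly, since the convex hull of the Markov laws contains every distribution.

### 2.2 Fundamental Results

A *chain* is a Markov distribution over paths $(e_1,\dots,e_n)$ from a fixed start node in a finite layered graph. A function of the path has *degree $D$* if it can be written as
$$\sum_{t_1,\dots,t_D=1}^n\phi_{t_1,\dots,t_D}(e_{t_1},\dots,e_{t_D}),\qquad|\phi_{t_1,\dots,t_D}|\le D .$$
All proofs are in the appendix.

**Lemma 2.1.** *For all $K\ge1$ and $\eta>0$ there is a $D$ with the following property. For any chains $P\ll P_0$ on the same graph, there is a function $f\ge0$ of degree $D$ such that*
$$\mathbb E_{P_0}f\le1+\eta,\qquad P\big[f<\min\{K,P/P_0\}\big]\le\eta .$$

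In other words, a likelihood ratio test between two chains can be replaced by a test of bounded degree, however large the graph is. This leads to our main technical theorem.

**Theorem 2.2.** *Fix $K\ge1$ and $\eta>0$. There is an algorithm which, given samples from any distribution $Q$ over trajectories, returns a $(K,\eta)$-universal forecaster with probability at least $1-\delta$. The sample size, and the running times of the algorithm and the forecaster, are polynomial in $|\mathcal S|,|\mathcal A|,H$ and $\log(1/\delta)$.*

The forecaster keeps a short notebook. When histories with the same state and notebook receive different forecasts, it writes down its current forecast with some probability. Between two notes, its forecasts stay close to a Markov chain, to which Lemma 2.1 applies. The central point is that a bounded number of notes suffices for every $Q$.

## 3 Misspecification Robustness of Efficient IRL

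We now give our main results, first for the reward of one group and then for the whole population.

### 3.1 Misspecification for Most Demonstrators

**Theorem 3.1.** *Fix $w,\delta\in(0,1)$. There is an algorithm, with sample size and running time polynomial in $|\mathcal S|,|\mathcal A|,H,m$, that is trained on $Q$ and then maps a single record to a policy $\hat\pi\in\Pi^+$. If $\pi$ is $(w,\varepsilon)$-represented in $Q$ and that record is drawn from $Q_1$, then with probability at least $1-\delta-\varepsilon$,*
$$\mathrm{err}(\pi,\hat\pi)\le c\,\frac{\log(2/(w\delta))}{m},$$
*where $c$ is an absolute constant.*

The algorithm is not told $\tau$, $\gamma$, or which training records are sound. The other demonstrators may be history-dependent, and may be designed to hide $\pi$. If no record is known to come from $Q_1$, we can apply the algorithm to $O(1/w)$ fresh records. When $\delta+\varepsilon\le1/2$, the resulting list contains an accurate policy with constant probability.

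**Corollary 3.2.** *Let $\hat\pi\in\Pi^+$, and let $\pi$ be generated by the reward $R$.*

1. *Suppose $\pi$ maximises causal entropy, and let $\hat R=\alpha\log\hat\pi$. Some $R'$ with the same policy ordering as $R$ satisfies*
$$\mathbb E_{P_\pi}\min\Big\{1,\sum_{t,a}\pi(a\mid s_t)\min\Big(1,\frac{(\hat R-R')(s_t,a)^2}{\alpha^2}\Big)\Big\}\le13\,\mathrm{err}(\pi,\hat\pi).$$
2. *Suppose $\pi$ is argmax-preserving, and let $\hat R(s,a)=\log\hat\pi(a\mid s)-\max_{a'}\log\hat\pi(a'\mid s)$. Call $s$ mistaken if some $\hat R$-optimal action is less likely under $\pi(s)$ than the $R$-optimal actions by at least $\Delta>0$. A trajectory of $\pi$ visits a mistaken state with probability at most $8\,\mathrm{err}(\pi,\hat\pi)/\Delta^2$.*

This means that the number of demonstrations needed from each person does not grow with the environment. The rest of the information can come from other people, even when most of them are misleading.

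### 3.2 Misspecified Mixtures

Here we take $m=1$.

**Theorem 3.3.** *Fix $k$ and $\eta>0$. There is an algorithm, polynomial in $|\mathcal S|,|\mathcal A|,H,\log(1/\delta)$, which with probability at least $1-\delta$ returns an efficiently samplable law $\hat P$ such that*
$$h^2(\hat P,Q)\le2\varepsilon-\varepsilon^2+\eta .$$
*Here $\varepsilon$ is the least value of $h^2(P^\star,Q)$ over all mixtures $P^\star$ of $k$ Markov laws.*

Thus misspecification does not have to compound over time, even in a heterogeneous population. The factor $2$ is also independent of $k$.

### 3.3 Optimality

**Theorem 3.4.** *The following hold for all algorithms, regardless of running time.*

1. *For all $w\le1/2$ and $m$, there is a population in which some $(w,0)$-represented policy is estimated with error $\Omega(\min\{1,\log(1/w)/m\})$ with probability at least $1/7$. This holds even if $Q$ is known.*
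2. *Let $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2$ rational. There are fixed $\mathcal S,\mathcal A$ such that, for even $H\to\infty$, an algorithm using $o(2^{H/4})$ samples has $\mathbb E\,h^2(\hat P,Q)\ge2\varepsilon-\varepsilon^2-o(1)$ for some $Q$ within squared Hellinger distance $\varepsilon$ of a single Markov law.*

## 4 Generalising the Analysis

### 4.1 Misspecified MDPs and Discounting

Theorem 2.2 holds for all Markov laws at once. The groups in Theorem 3.3 may therefore differ in their rewards, discounting, risk attitudes, beliefs and actual dynamics, provided that each group's behaviour is Markov. A known finite memory can be included in the state.

### 4.2 A Single Demonstration

When $m=1$, the bound in Theorem 3.1 is uninformative, but the forecaster still tracks the demonstrator. Let $\varphi_t$ be its forecast of action $t$. The proof in Section A.7 shows that, with the same probability,
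$$\sum_{t=1}^H h^2(\varphi_t,\pi(s_t))=O\big(\log(2/(w\delta))\big).$$
The number of steps at which the learner substantially misjudges this person is therefore bounded independently of $H$.

## 5 Discussion

### 5.1 Conclusions and Implications

A behavioural model need not describe the whole data set, or most of it, to support sound inference. It only has to describe a group of non-negligible size. The other demonstrators then cost a factor of $\log(1/w)$ in error, as they would in the worst case for a learner that knew the population exactly. Misspecification within the group is a separate matter. If the group's policy is exactly what the model predicts for a different reward, no test can detect this, and the analysis of Skalse and Abate (2023) applies.

### 5.2 Limitations and Further Work

The degrees of our polynomials depend on $(w,\delta)$ or $(k,\eta)$, and are far too large for practical use. Some dependence on $k$ is expected, since mixtures of product distributions can encode decision trees (Feldman, O'Donnell and Servedio 2008). We do not know whether the degree must depend on $\eta$.

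The output of Theorem 3.3 is history-dependent, and is not itself a mixture of $k$ policies. Our reward guarantees concern the states and actions that the demonstrator uses, so they do not justify unrestricted optimisation of $\hat R$. Extending the results to function approximation remains open.

## References

- Armstrong, S.; Mindermann, S. 2018. Occam's razor is insufficient to infer the preferences of irrational agents. *NeurIPS*.
- Babeş-Vroman, M.; Marivate, V.; Subramanian, K.; Littman, M. 2011. Apprenticeship learning about multiple intentions. *ICML*.
- Bar-Yehuda, R.; Even, S. 1985. A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.*
- Baraud, Y.; Birgé, L. 2018. Rho-estimators revisited. *Ann. Statist.*
- Benjamini, I.; Pemantle, R.; Peres, Y. 1995. Martin capacity for Markov chains. *Ann. Probab.*
- Bousquet, O.; Kane, D.; Moran, S. 2019. The optimal approximation factor in density estimation. *COLT*.
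- Charikar, M.; Steinhardt, J.; Valiant, G. 2017. Learning from untrusted data. *STOC*.
- Cheng, Y.; Diakonikolas, I.; Kane, D.; Stewart, A. 2018. Robust learning of fixed-structure Bayesian networks. arXiv:1606.07384.
- Diakonikolas, I.; Kamath, G.; Kane, D.; Li, J.; Moitra, A.; Stewart, A. 2016. Robust estimators in high dimensions without the computational intractability. *FOCS*.
- Feldman, J.; O'Donnell, R.; Servedio, R. 2008. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*
- Gollakota, A.; Klivans, A.; Kothari, P. 2023. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.
- Hébert-Johnson, U.; Kim, M.; Reingold, O.; Rothblum, G. 2018. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Hong, J.; Bhatia, K.; Dragan, A. 2023. On the sensitivity of reward inference to misspecified human models. *ICLR*.
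- Kane, D.; Diakonikolas, I.; Xiao, H.; Liu, S. 2023. Online robust mean estimation. arXiv:2310.15932.
- Kausik, C.; Tan, K.; Tewari, A. 2023. Learning mixtures of Markov chains and MDPs. *ICML*.
- Li, J. Q. 1999. *Estimation of Mixture Models*. PhD thesis, Yale University.
- Qiao, M.; Valiant, G. 2018. Learning discrete distributions from untrusted batches. *ITCS*.
- Raghavendra, P.; Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rohatgi, D.; Block, A.; Huang, A.; Krishnamurthy, A.; Foster, D. 2025. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Skalse, J.; Abate, A. 2023. Misspecification in inverse reinforcement learning. *AAAI*.
- Skalse, J.; Abate, A. 2024. Quantifying the sensitivity of inverse reinforcement learning to misspecification. *ICLR*.
- Zhu, Y.; Fang, G.; Zheng, M. 2026. TRAIL-IRL: Crossed reward-temperature mixtures for unlabeled trajectory clustering. arXiv:2611.22715.
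- Ziebart, B. 2010. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University.

## A Proofs

The notation $O(\cdot)$ hides only absolute constants. It suffices to prove Lemma 2.1 and Theorem 2.2 for $\eta\le1/10$, with $O(\eta)$ in place of $\eta$. We use freely that $h^2$ is jointly convex, that $h^2(a,c)\le2h^2(a,b)+2h^2(b,c)$, and that $h^2\le\mathrm{TV}\le\sqrt2\,h$.

### A.1 Two Standard Lemmas

**Lemma A.1.** *Let $P,P'$ be laws of a finite sequence, specified by their conditionals. Let $L_t$ be the ratio $P'/P$ for the first $t$ symbols, and let $\Sigma_t$ be the sum of the squared Hellinger distances between the first $t$ pairs of conditionals. Under $P$, both $L_t$ and $\sqrt{L_t}\,e^{\Sigma_t}$ are supermartingales. The final sum $\Sigma$ satisfies $\mathbb E_P\min\{1,\Sigma\}\le5h^2(P,P')$.*

*Proof.* A one-step ratio has mean at most $1$. Its square root has mean $1-\ell\le e^{-\ell}$, where $\ell$ is the squared distance at that step. This gives both supermartingales. Applying Hölder's inequality to
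$$\sqrt L=(\sqrt L e^\Sigma)^{1/2}L^{1/4}(e^{-2\Sigma})^{1/4}$$
gives $(1-h^2)^4\le\mathbb E_Pe^{-2\Sigma}$. Finally, $\min\{1,\Sigma\}\le(1-e^{-2\Sigma})/(1-e^{-2})$. ∎

**Lemma A.2.** *Let $a,b$ be distributions, $\ell=h^2(a,b)$ and $J\ge4$.*

1. *The set $\{b>Ja\}$ has $b$-mass at most $8\ell$ and $a$-mass at most $8\ell/J$.*
2. *If $z$ is $\log(b/a)$ clipped to $[-\log J,\log J]$, then $|\mathbb E_az|+\mathbb E_az^2\le c_J\ell$, where $c_J$ depends only on $J$.*

*Proof.* On $\{b>Ja\}$ we have $(\sqrt b-\sqrt a)^2\ge b/4$, which gives (1). For (2), put $y=\sqrt{b/a}-1$. Both $z^2$ and $|z-2y|$ are at most a $J$-dependent constant times $y^2$. Also $\mathbb E_ay=-\ell$ and $\mathbb E_ay^2\le2\ell$. ∎

### A.2 Proof of Lemma 2.1

Write $\mathbb E_0$ for expectation under $P_0$, and $s_t$ for the nodes of the path. Delete edges that $P_0$ never uses. Within this subsection, set
$$K_1=K/\eta^2,\quad\theta=\eta/K,\quad\Lambda=K(K_1+2)/\eta,\quad J=8K\Lambda/\eta^2,\quad\zeta=\big(\eta\theta^2/(4K_1)\big)^2 .$$

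**Step 1: an intermediate chain.** Let $\ell(s)=h^2(P_0(\cdot\mid s),P(\cdot\mid s))$. Put $u=0$ on the last layer, and define backwards
$$u(s)=\min\{\Lambda,\ \ell(s)+P_0u(s)\},\qquad a(s)=u(s)-P_0u(s),$$
where $P_0u(s)$ is the mean of $u$ at the next node. Then $0\le a\le\ell$, with $a=\ell$ outside the set $E=\{u=\Lambda\}$. From any node $s$, the remaining sum of $a$ has $P_0$-mean $u(s)\le\Lambda$.

Choose $P'(\cdot\mid s)$ on the segment from $P_0(\cdot\mid s)$ to $P(\cdot\mid s)$, at squared Hellinger distance $a(s)$ from the former. Take $P'=P$ outside $E$. Write $p_0,p'$ for edge probabilities, and $L'_t$ for the prefix ratio $P'/P_0$, with final value $L'$. At each node,
$$\mathbb E_P\sqrt{p_0/p'}\le1-a(s).\tag{1}$$
This is immediate at the endpoints of the segment. In its interior, the mean of $\sqrt{p_0/p'}$ is $1-a(s)$ under $P'$, and at least $1$ under $P_0$ by Jensen's inequality. Since $P'$ is a mixture of $P_0$ and $P$, (1) follows.

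**Step 2: four additive statistics.** Let $v_t=1-u(s_t)/\Lambda\in[0,1]$ and $\Delta_t=v_{t+1}-v_t$. Under $P_0$, the process $v$ is a submartingale with drift $a/\Lambda$. It equals $0$ on $E$ and $1$ at the end. Define:

- $X$, the sum of $\log(p'/p_0)(e_t)$, with each term clipped to $\pm\log J$;
- $U$, the number of edges on the path with $p'>Jp_0$;
- $N=\sum_ta(s_t)$;
- $Z=\mathbf 1\{v_1<\theta\}+\sum_t\mathbf 1\{v_{t+1}<\theta\}\Delta_t^2+\sum_t\mathbf 1\{v_t<\theta\}\,\mathbb E_0[\Delta_t^2\mid s_t]$.

If $Z>0$, then $v$ falls below $\theta$ at some time. Starting at the first such time, stop when the further sum of $a$ exceeds $K_1+1$, or at the end. The stopped value of $v$ has conditional mean at most $\theta+(K_1+2)/\Lambda$, and it equals $1$ if $N\le K_1+1$. Hence
$$P_0[Z>0,\ N\le K_1+1]\le2\eta/K .\tag{2}$$

Next, let $Z^*$ be the part of $Z$ collected on reaching $E$ for the first time, including the constant term. We claim that
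$$P_0[\text{hit }E,\ Z^*<\zeta]\le4\sqrt\zeta/\theta^2=\eta/K_1 .\tag{3}$$
On this event, $\psi(v)=(\theta-v)_+^2$ rises from $0$ to $\theta^2$. Since $\psi'\le0$ and the drift is nonnegative, each increment of $\psi$ is at most
$$\psi'(v_t)\big(\Delta_t-\mathbb E_0[\Delta_t\mid s_t]\big)+\mathbf 1\{v_t<\theta\}\Delta_t^2+\mathbf 1\{v_{t+1}<\theta\}\Delta_t^2 .$$
Sum these terms, stopping at $E$ or just before the last sum in $Z$ would reach $\zeta$. The first sum is a martingale with second moment at most $4\zeta$. The second has mean at most $\zeta$. The third is below $\zeta$ on the event in question. Markov's inequality gives (3).

**Step 3: a bounded test.** Fix a continuous $\chi(N,Z)\in[0,1]$ that equals $1$ when $N\le K_1$ and $Z\ge\zeta$, and vanishes when $N\ge K_1+1$ or $Z\le0$. Let
$$\Phi=\min\{K,e^X\}+K\min\{1,U_+\}+K\chi(N,Z).$$
By Lemma A.2, clipping raises the conditional mean of $p'/p_0$ by at most $8a/J$. So $\mathbb E_0e^{X-8N/J}\le1$, and
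$$\mathbb E_0\min\{K,e^X\}\le e^\eta+K\,P_0[8N/J>\eta]\le e^\eta+\eta .$$
Also $K\,\mathbb E_0U\le8K\Lambda/J\le\eta$. With (2), this gives $\mathbb E_0\Phi\le1+O(\eta)$.

We always have $\Phi\ge\min\{K,L'\}$, and $L'=P/P_0$ on paths that avoid $E$. So $\Phi<\min\{K,P/P_0\}$ requires that the path hits $E$ and has $L'<K$.

By (1), both $(L'_t)^{-1/2}$ and its product with the exponential of the running sum of $a$ are $P$-supermartingales. Consequently $P[L'<K,\ N>K_1]\le\sqrt Ke^{-K_1}\le\eta$. Likewise, the $P$-probability that $L'<K$ while $L'_t>K_1$ on first reaching $E$ is at most $\sqrt{K/K_1}=\eta$.

Up to that time, $L'_t$ is the prefix ratio $P/P_0$. By (3), the paths with $L'_t\le K_1$ at that time and $Z^*<\zeta$ have $P$-probability at most $\eta$. In all remaining cases $\chi=1$. Thus $P[\Phi<\min\{K,P/P_0\}]\le3\eta$.

**Step 4: a polynomial test.** Each of the four statistics has the form $\sum_tx(e_t)$. There is a $b=b(K,\eta)\ge1$ such that $|x|\le b$, and such that
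$$A=\sum_t\big(|\mathbb E_0[x\mid s_t]|+\mathbb E_0[x^2\mid s_t]\big)$$
has remaining mean at most $b$ from every node. For $X,U,N$ this follows from Lemma A.2 and Step 1. For $Z$ it follows from $\mathbb E_0[\Delta_t^2\mid s_t]\le\mathbb E_0[v_{t+1}^2-v_t^2\mid s_t]$.

Expanding over ordered times gives $\mathbb E_0A^j\le j!\,b^j$, so $\mathbb E_0e^{A/2b}\le2$. The inequality $e^y\le1+y+y^2$, valid for $|y|\le1$, gives $\mathbb E_0\exp\big((\pm\sum_tx-A)/2b\big)\le1$. By Hölder's inequality, $z=(X,U,N,Z)$ therefore satisfies $\mathbb E_0e^{2r|z|}=O(1)$ for some $r=r(K,\eta)>0$.

Polynomials times $e^{-r|z|}$ are dense in $C_0(\mathbb R^4)$. Indeed, if a finite signed measure $\sigma$ annihilates them, then $e^{-r|z|}\sigma$ has an analytic Fourier transform whose derivatives all vanish at $0$.

Choose a radius $d$ with $3K\,\mathbb E_0|z|^2/d^2\le\eta$. Approximating $\sqrt\Phi$ in the weighted supremum norm, choose a polynomial $g$ with $g^2\ge\Phi-\eta$ on $|z|\le d$ and $\mathbb E_0g^2\le\mathbb E_0\Phi+\eta$. Both $d$ and $g$ can be chosen from $K,\eta$ alone. Since $\Phi\le3K$, the polynomial
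$$f=g^2+\eta+3K|z|^2/d^2$$
dominates $\Phi$ everywhere, and has mean at most $1+O(\eta)$. Expanding it in the bounded edge terms shows that it has degree $D(K,\eta)$. ∎

### A.3 The Algorithm

**Reduction to bits.** Encode states and actions as fixed-length binary blocks, and decode unused blocks arbitrarily. A trajectory becomes a string $x\in\{0,1\}^n$. Let the *node* $s_t$ before bit $t$ consist of the position, the latest state and action, and the bits read so far of the current block. There are polynomially many nodes, and $(s_t,x_t)$ determines $s_{t+1}$. Under a Markov law, $x_t=1$ has conditional probability $p(s_t)$ for some function $p$.

It suffices to forecast bits. We then give each symbol the total probability of the blocks that decode to it, and continue from its standard block. This can only increase $\hat P_\omega(\xi)$.

For $v\in[0,1]$, write $v(1)=v$ and $v(0)=1-v$. Let $\ell(v,v')$ be the squared Hellinger distance between these Bernoulli laws, and let $q_t=Q(x_t=1\mid x_{<t})$.

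**Parameters.** We may assume $K\ge1/\eta$. Set
$$Y=\frac{4(12+2K)}{\eta^2},\quad\zeta=\frac{\eta}{K^2Y},\quad\Lambda=\frac{Y}{\zeta\eta},\quad J=\frac{K^2\Lambda}{\eta},\quad C=\frac1{\zeta\eta^3},\quad T=\Big\lceil\frac{C\Lambda}{\eta}\Big\rceil .$$
Two more constants, $M$ and $D$, are chosen below from $K,\eta$ alone. We then choose a small $\rho$, and finally a smaller $\lambda\le\rho/3$ with $1/\lambda$ an integer. Every condition imposed on $\rho$ and $\lambda$ is met by inverse polynomials in $n$.

**The forecaster.** It maintains a notebook $B$, a *discord* $S$ and a *weight* $W$. These are initially empty, $0$ and $1$. The *site* at time $t$ is $y_t=(s_t,B)$. Training supplies a reference probability $r(y)$ and a note probability $\kappa(y)$ for each site. At time $t$, the forecaster acts as follows.

1. It issues a forecast $\nu_t\in[\rho,1-\rho]$. We call $c_t=(y_t,\nu_t)$ the *cell*.
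2. With probability $\kappa(y_t)$, it appends $(s_t,\nu_t)$ to $B$ and sets $r_t=\nu_t$. Otherwise it sets $r_t=r(y_t)$.
3. It reads $x_t$, adds $\ell(\nu_t,r_t)$ to $S$, and multiplies $W$ by $r_t(x_t)/\nu_t(x_t)$.
4. If $S>\Lambda$, $W>M$, or $B$ has more than $T$ entries, it *drops* the string. It then freezes its variables and forecasts $1/2$ thereafter.

Let $I_t$ indicate that the string has not been dropped before step $t$, and let $W_t$ be the weight before that step. Unless stated otherwise, probabilities are over $x\sim Q$ and the coins. Put $\mu(c)=\Pr[I_t=1,c_t=c]$, and define $\mu(y)$ similarly. Cells and sites determine their time, so $\sum_c\mu(c)\le n$.

**Training the forecasts.** We train $t=1,\dots,n$ in order. Write $\nu_t=\rho+(1-2\rho)\nu_t^\circ$, where $\nu_t^\circ\in\{0,\lambda,\dots,1\}$ is initially zero. For each set $\mathcal T$ of at most $D(T+1)$ earlier times, consider the variable
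$$O_{\mathcal T}=\big(c_t,\ \lfloor W_t/(M\lambda)\rfloor,\ (c_i,x_i)_{i\in\mathcal T}\big).$$
Using fresh samples, estimate the table $o\mapsto\mathbb E[I_t\mathbf 1\{O_{\mathcal T}=o\}(x_t-\nu_t^\circ)]$ to $\ell_1$-accuracy $\lambda$. If some estimated table has norm at least $2\lambda$, add $\lambda$ times its sign at $O_{\mathcal T}$ to $\nu_t^\circ$, clip to $[0,1]$, and repeat.

That sign has correlation at least $\lambda$ with the residual. Each update therefore lowers $\mathbb E[I_t(x_t-\nu^\circ_t)^2]$ by at least $\lambda^2$, so there are at most $\lambda^{-2}$ updates. At termination, all tables have true norm at most $3\lambda$. Hence, for every such $\mathcal T$ and every function $\phi\in[-1,1]$ of $(c_t,(c_i,x_i)_{i\in\mathcal T})$,
$$|\mathbb E[I_t\phi\,(x_t-\nu_t)]|\le2\rho,\qquad|\mathbb E[I_tW_t\phi\,(x_t-\nu_t^\circ)]|\le4M\lambda .\tag{4}$$

**Training the sites.** Let $\sigma_y$ be the law of the forecast at site $y$, given $I_t=1$. Estimate it by its empirical version $\hat\sigma_y$, using a point mass at $1/2$ for unseen sites, so that
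$$\sum_y\mu(y)\|\hat\sigma_y-\sigma_y\|_1\le\lambda .$$
The *inliers* at $y$ are the values between the $\zeta$- and $(1-\zeta)$-quantiles of $\hat\sigma_y$. Let $r(y)$ be the point of this closed interval nearest to $1/2$. Then
$$\nu(x)\le2r(x)\quad\text{for every inlier }\nu\text{ and }x\in\{0,1\},\text{ where }r=r(y).\tag{5}$$
Indeed, either $r(x)\ge1/2$, or $r$ maximises $\nu(x)$ over the interval. Finally, define $\kappa(y)$ by
$$\frac{\kappa(y)}{1-\kappa(y)}=C\,\mathbb E_{\nu\sim\hat\sigma_y}\ell(\nu,r(y)).$$

Since $T$ and $D$ are constants, there are polynomially many tables, each of polynomial size. Forecasts are evaluated by replaying the updates. By Hoeffding's inequality, polynomially many samples make every estimate accurate with probability $1-\delta$. We assume this from now on. This event does not depend on the comparison law $P$.

Let $d(y)=(1-\kappa(y))\sum_{c\text{ at }y}\mu(c)\ell(\nu_c,r(y))$ be the expected discord incurred at $y$. Since $S\le\Lambda+1$ always,
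$$\sum_yd(y)\le\Lambda+1,\qquad\sum_y|d(y)-\mu(y)\kappa(y)/C|\le\lambda .\tag{6}$$

### A.4 Accuracy of the Forecasts

Let $g_t$ be a function of $c_t$ and of whether a note is taken at time $t$, with $|g_t|\le b$. Then
$$\mathbb E\Big(\sum_tI_tg_t(x_t-\nu_t)\Big)^2\le\mathbb E\sum_tI_tg_t^2\nu_t(1-\nu_t)+2n^2b^2\rho .\tag{7}$$
To see this, expand the square and apply (4) to each term. Earlier notes can be read from $c_t$, and the current coin can be averaged out. On the diagonal, use $(x-\nu)^2=\nu(1-\nu)+(1-2\nu)(x-\nu)$.

Fix a Markov law $P$, with prefix ratios $L_t=P/Q$, and let
$$G=\Big\{L_n\ge1/K,\quad\max_tL_t\le K,\quad\sum_t\ell(q_t,p(s_t))\le K\Big\}.$$
Lemma A.1 gives
$$\Pr[L_n\ge1/K,\ G^c]\le1/K+\sqrt Ke^{-K}\le2\eta .\tag{8}$$
Let $\beta_c=\Pr[G\mid I_t=1,c_t=c]$, and call $c$ *heavy* if $\beta_c\ge\eta/2$. Write $p$ for the value of $p$ at the relevant node, and put
$$e(y)=\sum_{\text{heavy }c\text{ at }y}\mu(c)\,\ell(\nu_c,p).$$

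**Lemma A.3.** $\sum_ye(y)\le Y$.

*Proof.* Let $\bar q_c=\mathbb E[q_t\mid G,I_t=1,c_t=c]$, and define
$$g(c)=\frac{\beta_c(\bar q_c-\nu_c)}{\nu_c(1-\nu_c)+1/n},\qquad X=\sum_c\mu(c)\frac{\beta_c^2(\bar q_c-\nu_c)^2}{\nu_c(1-\nu_c)+1/n}.$$
Then $X=\mathbb E[\mathbf 1_G\sum_tI_tg(c_t)(q_t-\nu_t)]$. Split $q_t-\nu_t$ as $(x_t-\nu_t)-(x_t-q_t)$.

If $2n^4\rho\le1$, the first resulting sum has second moment at most $X+1$, by (7). The second sum is a martingale. Its second moment is at most $\mathbb E\sum_tI_tg(c_t)^2(x_t-\nu_t)^2\le X+1$. Thus $X\le2\sqrt{X+1}$, and so $X\le5$.

We also have
$$\ell(q,\nu)\le\frac{(q-\nu)^2}{\nu(1-\nu)+1/n}+\frac1{2n}.$$
This follows from $\ell\le(q-\nu)^2/(2\nu(1-\nu))$ when $\nu(1-\nu)\ge1/n$, and from $\ell\le|q-\nu|$ otherwise. Hence $\sum_c\mu(c)\beta_c^2\ell(\bar q_c,\nu_c)\le6$. By convexity and the definition of $G$, we have $\sum_c\mu(c)\beta_c\ell(\bar q_c,p)\le K$. Together these give $\sum_c\mu(c)\beta_c^2\ell(\nu_c,p)\le12+2K$. ∎

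### A.5 A Bounded Notebook Suffices

**Lemma A.4.** *For a suitable $M=M(K,\eta)$, the probability that $G$ holds, and that the string is dropped or ends with $W<1/M$, is $O(\eta)$.*

*Proof.* Let $b_t$ be the conditional probability of $G$ given the history of the notebook and of $I$, up to the start of step $t$. This is a martingale in $[0,1]$. When $I_t=1$, its value $b(y_t)$ is determined by the site. Call $y$ *thin* if $b(y)<\eta$. By optional stopping, the probability that $G$ holds and a thin site is visited is at most $\eta$.

A note taken in cell $c$ reveals $c$ to this filtration, and the probability of $G$ given that note is $\beta_c$. By Jensen's inequality and the orthogonality of martingale increments,
$$\sum_y\sum_{c\text{ at }y}\mu(c)\kappa(y)\big(\beta_c-b(y)\big)^2\le\sum_t\mathbb E(b_{t+1}-b_t)^2\le1 .\tag{9}$$

Call a site that is not thin *regular* if $\|\hat\sigma_y-\sigma_y\|_1\le\zeta/4$ and heavy cells carry at least a $1-\zeta/4$ fraction of its mass. Call it *irregular* otherwise. Sites failing the first condition have total mass at most $4\lambda/\zeta$. By (9), those failing the second have $\sum\mu(y)\kappa(y)\le16/(\zeta\eta^2)$. Using (6), and taking $\lambda\le\zeta\eta$,
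$$\sum_{y\text{ irregular}}d(y)=O(\eta).\tag{10}$$
We now bound each way of failing.

*Too many notes.* By (6), the expected number of notes is at most $C(\Lambda+2)$. It exceeds $T$ with probability $O(\eta)$.

*Too much discord.* At a regular site, consider the forecasts in the quantile tail on the far side of $r(y)$ from $p$. They satisfy $\ell(\nu,p)\ge\ell(r(y),p)$, and the heavy cells among them have mass at least $\zeta\mu(y)/2$. Therefore $\mu(y)\ell(r(y),p)\le2e(y)/\zeta$.

By Lemma A.3, heavy cells at regular sites contribute at most $2Y+4Y/\zeta$ to $\mathbb E[\mathbf 1_GS]$. Cells that are not heavy contribute at most $\eta(\Lambda+1)/2$. With (10), all sites that are not thin contribute $O(\eta\Lambda)$. Markov's inequality gives $\Pr[G,\ S>\Lambda]=O(\eta)$.

*Jumps.* Call step $t$ a *jump* if $I_t=1$ and $r_t(x_t)/\nu_t(x_t)\notin[1/J,J]$. No jump occurs at a step with a note. By (4), we may compute expected numbers of jumps as if $x_t$ had law $\nu_t$, with total error $2n\rho\le\eta$.

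By Lemma A.2, jumps with $r(x)>J\nu(x)$ have probability $O(\Lambda/J+\eta)=O(\eta)$. By the same lemma and (10), so do jumps at irregular sites. It remains to treat pairs $(c,x)$ at regular sites with $\nu_c(x)>Jr(x)$. On $G$ we have $Q\le KP$ and $L_{t-1}\le K$. Changing measure to $P$, and then back to $Q$ on the prefix, gives
$$\Pr[G,\ I_t=1,\ c_t=c,\ \text{no note at }t,\ x_t=x]\le K^2\mu(c)(1-\kappa(y))\,p(x).\tag{11}$$

If $p(x)\le4r(x)$, then $p(x)\le4\nu_c(x)/J$. By Lemma A.2 and (6), these pairs contribute $O(K^2\Lambda/J)=O(\eta)$.

Suppose instead that $p(x)>4r(x)$. By (5), the jumping cells are not inliers, so their total mass at $y$ is at most $3\zeta\mu(y)$. Heavy inliers have mass at least $\mu(y)/2$. They satisfy $\nu(x)\le p(x)/2$ by (5), and hence $\ell(\nu,p)\ge p(x)/24$. Thus $\mu(y)p(x)\le48e(y)$. By (11), these pairs contribute $O(K^2\zeta Y)=O(\eta)$.

*Extreme weights.* Let $z_t$ be $\log(r_t(x_t)/\nu_t(x_t))$ clipped to $\pm\log J$. Without jumps, the final value of $\log W$ is $\sum_tI_tz_t$. Write $z_t=\bar z_t+g_t(x_t-\nu_t)$, where $\bar z_t$ is its mean under $\nu_t$.

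By Lemma A.2, both $|\bar z_t|$ and $g_t^2\nu_t(1-\nu_t)$ are at most $c_J\ell(\nu_t,r_t)$. Also $|g_t|\le2\log J$. For small $\rho$, (7) and $S\le\Lambda+1$ give
$$\Big\|\sum_tI_tz_t\Big\|_2\le c_J(\Lambda+1)+\sqrt{c_J(\Lambda+1)+1}.$$
By Chebyshev's inequality, we can choose $M$ so that $\Pr[|\sum_tI_tz_t|>\log M]\le\eta$. ∎

### A.6 Proof of Theorem 2.2

The notes divide an undropped string into at most $T+1$ *epochs*. A step at which a note is taken belongs to the new epoch.

For each notebook $B$ with at most $T$ entries, we define a chain $P_0^B$ for its epoch. The chain starts at the node in the last note, and draws its first bit using the recorded forecast. At each later node $s$, it stops with probability $\kappa(s,B)$, and otherwise draws a bit using $r(s,B)$. For the empty notebook, it applies the latter rule from the start node. We pad every chain with deterministic edges to length $n$.

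Let $P^B$ have the same stopping probabilities, but draw its bits using $p$. Write $L_B=P^B/P_0^B$. The stopping probabilities cancel, so on undropped strings
$$W\prod_{\text{epochs}}L_B=P(x)/\hat P_\omega(x).\tag{12}$$

Set $\eta'=\eta/(K(T+1))$ and $K'=M(\eta')^{-T}/\eta$. Apply Lemma 2.1 to each pair $(P_0^B,P^B)$ with parameters $K',\eta'$. This fixes $D$, and yields functions $f_B$. Let $F$ be the product of the $f_B$ over the epochs.

**An upper bound on $WF$.** We claim that
$$\mathbb E[\mathbf 1\{\text{undropped}\}\,WF]\le1+O(\eta).\tag{13}$$
Put $\tilde f_B=f_B/(1+\eta')$, and put $\tilde f_B=1$ for notebooks with $T+1$ entries. Before step $t$, let $F_t$ be the product of $\tilde f_B$ over completed epochs, times the conditional $P_0^B$-mean of $\tilde f_B$ for the current epoch. Freeze $F_t$ when the string is dropped. Then $W_1F_1\le1$.

When $I_t=1$, let $V_t(x)\ge0$ be the value of $W_{t+1}F_{t+1}$ when $x_t=x$, averaged over the note coin. Without a note, the factor $r(x)/\nu_t(x)$ turns an average under $\nu_t$ into an average under $P_0^B$. With a note, the old epoch takes its stopping edge, and the new factor has $\nu_t$-mean at most $1$. Hence
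$$\sum_x\nu_t(x)V_t(x)\le W_tF_t .$$

Consider a function of $D$ edges of a chain. Its conditional mean given the past depends only on the current node and on those of the $D$ edges already seen. Therefore $V_t(x)/W_t$ is a sum of at most $2n^{D(T+1)}$ terms, each bounded by $D^{T+1}/\rho$. Each term depends only on $c_t$ and on $(c_i,x_i)$ at a fixed set of at most $D(T+1)$ earlier times.

We can thus apply the second part of (4) term by term. Using $\nu_t^\circ(x)\le\nu_t(x)/(1-2\rho)$, we get
$$\mathbb E[W_{t+1}F_{t+1}]\le\frac{\mathbb E[W_tF_t]}{1-2\rho}+\frac{16M\lambda\,n^{D(T+1)}D^{T+1}}{\rho}.$$
Take $\rho\le\eta/n$, and take $\lambda$ so that the last term is at most $\eta/n$. Since $(1+\eta')^{T+1}=1+O(\eta)$, (13) follows.

**A lower bound on $WF$.** Suppose $x\sim P$. Conditional on its opening, each epoch has law $P^B$, provided that we let it run on if the string is dropped. Except with probability $2\eta'$, it satisfies
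$$f_B\ge\min\{K',L_B\}\quad\text{and}\quad L_B\ge\eta'.$$
Since $Q\le KP$ on $G$, the undropped strings in $G$ for which some epoch violates this have $Q$-probability at most $2K(T+1)\eta'=2\eta$.

Remove these from $G$, together with the failures in Lemma A.4. If a remaining string has an epoch with $L_B>K'$, then $WF\ge K'(\eta')^T/M=1/\eta$. By (13), this has probability $O(\eta)$. Remove these strings too, and call what is left $\Gamma$.

On $\Gamma$, equation (12) gives $WF\ge P/\hat P_\omega$. So (13) yields $\mathbb E[\mathbf 1_\Gamma P/\hat P_\omega]\le1+O(\eta)$. Also, (8) yields $\Pr[\Gamma^c,\ P\ge Q/K]=O(\eta)$. ∎

### A.7 Recovering the Reward

We first show how to turn history-dependent forecasts into a stationary policy.

**Lemma A.5.** *Suppose we can sample sequences $(s_t,\varphi_t)_{t\le H}$, where each $\varphi_t$ is a positive distribution on $\mathcal A$. Let $\mathcal L(\pi)=\mathbb E\min\{1,\sum_th^2(\varphi_t,\pi(s_t))\}$. In time polynomial in $|\mathcal S|,|\mathcal A|,H,m,\log(1/\delta)$, we can find $\hat\pi\in\Pi^+$ such that $\mathcal L(\hat\pi)\le12\min_\pi\mathcal L(\pi)+1/m$ with probability $1-\delta$.*

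*Proof.* The loss is $H$-Lipschitz in the vectors $\sqrt{\pi(s)}$. By a covering argument and Hoeffding's inequality, it suffices to achieve the factor $12$ on a sample of polynomial size.

Give each sampled sequence $i$ a weight $w_i$, initially $1$, and let $m_s$ be the total weight of all visits to $s$. Let $\pi_w(s)$ be the weighted mean of the forecasts at $s$, or the uniform distribution if $m_s=0$. For $w_i>0$, put
$$d_i=\sum_t\ \sum_{(j,t'):\,s_{jt'}=s_{it}}\frac{w_j}{m_{s_{it}}}\,h^2(\varphi_{it},\varphi_{jt'}),\qquad F=\sum_iw_id_i .$$
While $F>0$, multiply each positive $w_i$ by $1-d_i/\max_jd_j$. Each round sets at least one weight to zero. Return the policy $\pi_w$ with the least empirical loss over all rounds. By convexity, the total sample loss of $\pi_w$ is at most $\sum_i(1-w_i)+F$.

Let an optimal $\pi$ have total sample loss $e$. Call $i$ *bad* if its untruncated loss under $\pi$ exceeds $1$, so that at most $e$ sequences are bad. Pairs of sequences that are not bad contribute at most $4e$ to $F$. The other pairs contribute at most $2\sum_{i\text{ bad}}w_id_i$.

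While $F>8e$, at least a quarter of the weight removed in a round is therefore bad. At the first round with $F\le8e$, at most $4e$ weight has been removed, and so the loss is at most $12e$. ∎

*Proof of Theorem 3.1.* Let $\delta'=\delta/6$ and $P=P_\pi^{\otimes m}$. Train a $(1/\delta',w\delta')$-universal forecaster on records, with failure probability $\delta'$, and draw its coins $\omega$.

The measure $Q_0=\min\{Q_1,P\}$ has mass at least $1-\varepsilon$, and satisfies $Q_0\le P$ and $Q_0\le Q/w$. Each of the following events therefore has $Q_0$-measure at most $\delta'$:
$$\{P<\delta'Q\},\qquad\Gamma^c\cap\{P\ge\delta'Q\},\qquad\Gamma\cap\{P/\hat P_\omega>2/(w\delta')\}.$$

Let $\hat P_i$ be the forecaster's law for trajectory $i$ of the record, given the earlier ones, and let $e_i=h^2(\hat P_i,P_\pi)$. By Lemma A.1,
$$\sum_ie_i\le\tfrac12\log(P/\hat P_\omega)+\log(1/\delta')$$
outside a set of $P$-measure $\delta'$. Thus, with probability at least $1-\varepsilon-5\delta'$,
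$$\bar e=\frac1m\sum_ie_i\le\frac{3\log(2/(w\delta'))}{2m}.$$
Applying Lemma A.1 to individual symbols instead of whole trajectories proves the claim in Section 4.2.

Now simulate trajectories from $\hat P_i$, with $i$ uniform, and record the action forecasts along them. Lemma A.1 gives $\mathcal L(\pi)\le5\bar e$. Except with probability $\delta'$, Lemma A.5 returns $\hat\pi$ with $\mathcal L(\hat\pi)\le60\bar e+1/m$.

The variable $\min\{1,\sum_th^2(\pi(s_t),\hat\pi(s_t))\}$ has simulated mean at most $2\mathcal L(\pi)+2\mathcal L(\hat\pi)$. Since $P_\pi\le2\hat P_i+2(\sqrt{P_\pi}-\sqrt{\hat P_i})^2$ pointwise,
$$\mathrm{err}(\pi,\hat\pi)\le4\mathcal L(\pi)+4\mathcal L(\hat\pi)+4\bar e=O(\bar e+1/m).\qquad∎$$

*Proof of Corollary 3.2.* For (1), take $R'=\alpha\log\pi$. It differs from $R$ by potential shaping and by averaging over the next state, so it orders policies as $R$ does. With $z=\log(\hat\pi/\pi)$, at each state,
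$$2h^2(\pi,\hat\pi)=\sum_a\pi(a)(1-e^{z/2})^2\ge(1-e^{-1/2})^2\sum_a\pi(a)\min\{1,z^2\}.$$
The claim follows since $2/(1-e^{-1/2})^2<13$.

For (2), $\hat R$ has maximum zero in every state. Its optimal value function is therefore zero, and its optimal actions are those that maximise $\hat\pi$. At a mistaken state we thus have $\mathrm{TV}(\pi(s),\hat\pi(s))\ge\Delta/2$, and so $h^2\ge\Delta^2/8$. Now apply Markov's inequality. ∎

### A.8 Misspecified Mixtures

*Proof of Theorem 3.3.* Train a $(1/\eta',\eta')$-universal forecaster, and return $\hat P=\mathbb E_\omega\hat P_\omega$. Let $P^\star=\sum_jw_jP_j$ be an optimal mixture. Let $\Gamma_j$ be the set associated with $P_j$, and put $P^\circ=\sum_jw_jP_j\mathbf 1_{\Gamma_j}$. Write $\int$ for summation over $\xi$ combined with expectation over $\omega$. Then
$$\int QP^\circ/\hat P_\omega\le1+\eta' .$$

For each $j$, we have $\int\mathbf 1_{\Gamma_j^c}\sqrt{QP_j}\le2\sqrt{\eta'}$. Indeed, the part where $P_j<\eta'Q$ is at most $\sqrt{\eta'}$, and so is the remainder, by Cauchy–Schwarz. Hence $\int\sqrt{QP^\circ}\ge1-\varepsilon-2k\sqrt{\eta'}$. Hölder's inequality gives
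$$\int\sqrt{QP^\circ}\le\Big(\int\frac{QP^\circ}{\hat P_\omega}\Big)^{1/4}\Big(\int\sqrt{Q\hat P_\omega}\Big)^{1/2}\Big(\int P^\circ\Big)^{1/4}.$$
By concavity of the square root,
$$1-h^2(\hat P,Q)\ge\int\sqrt{Q\hat P_\omega}\ge\frac{(1-\varepsilon-2k\sqrt{\eta'})_+^2}{1+\eta'} .$$
For small enough $\eta'=\eta'(k,\eta)$, this is at least $(1-\varepsilon)^2-\eta$. ∎

### A.9 Lower Bounds

*Proof of Theorem 3.4.* Part (1) is Assouad's hypercube argument. Take one state, $H=1$, and $d=\lfloor\log_2(1/w)\rfloor$ pairs of actions. For $\sigma\in\{\pm1\}^d$, let $\pi_\sigma$ give pair $j$ the probabilities $(1\pm\sigma_jb)/(2d)$, where $b^2=\min\{1,d/m\}/8$. Let $Q$ be the uniform mixture of the $2^d$ record laws, so that each $\pi_\sigma$ is $(w,0)$-represented.

Flipping one sign changes the record law by at most $mb^2/d\le1/8$ in $h^2$, and hence by at most $1/2$ in total variation. Any guess of that sign is therefore wrong with probability at least $1/4$. It follows that at least $d/8$ guesses are wrong with probability at least $1/7$. Guess each sign by the nearest alternative to $\hat\pi$ in square-root coordinates. Each wrong guess then contributes $\Omega(b^2/d)$ to $h^2(\pi_\sigma,\hat\pi)$, which proves (1).

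Part (2) is a birthday argument, in the style of Bousquet, Kane and Moran (2019). Let $a=2\varepsilon-\varepsilon^2$. Take two actions and $N$ absorbing states, where $aN$ is an integer. Choose a uniformly random set $A$ of $aN$ states. For each $s\in A$, choose a uniformly random set of $2^{H/2}$ action sequences.

Under $Q$, the state is uniform. The action sequence is uniform on the chosen set if $s\in A$, and on $\{0,1\}^H$ otherwise. The Markov law with uniform actions and a uniform initial state outside $A$ is at squared distance $1-\sqrt{1-a}=\varepsilon$ from $Q$.

With probability $1-o(1)$, the samples are distinct. Their likelihood is then the same for all $A$, up to a factor $1+o(1)$. Given the samples and $s\in A$, an unseen action sequence lies in the chosen set with probability at most $2^{-H/2}$. Let $P_{\mathrm u}$ be the uniform law on these trajectories. For every unseen $\xi$,
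$$\mathbb E\big[\sqrt{Q(\xi)}\ \big|\ \text{samples}\big]\le\big(1-a+2^{-H/4}+o(1)\big)\sqrt{P_{\mathrm u}(\xi)} .$$
The seen trajectories have $Q$-mass $o(1)$. By Cauchy–Schwarz, $\mathbb E\sum_\xi\sqrt{\hat P(\xi)Q(\xi)}\le1-a+o(1)$. Some fixed $Q$ therefore has $\mathbb E\,h^2(\hat P,Q)\ge a-o(1)$. ∎
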